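# A Speed Limit for Tuning in Adaptive Sequential Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive sequential Monte Carlo sampler (ASMC) of Fearnhead and Taylor tunes an MCMC kernel by scoring $M$ candidate tunings, resampling them and adding noise. Its convergence theory treats a scalar tuning and infinite $M$. This paper gives lower bounds for a $k$-dimensional tuning when $k\le M\le e^{ck}$, the tunings are resampled multinomially, and the noise is isotropic Gaussian. Any increasing weight function and any adaptive noise variance are allowed. The distribution of the scores is assumed to satisfy a Lipschitz condition with constant $L$.

If every move starts from exact draws from the target, as in the original theory, then reducing the distance to the optimum from $2\varepsilon$ to $\varepsilon$ takes at least order $k^2/(L\varepsilon\log M)$ moves. For the full interacting sampler it takes at least order $k^{3/2}/(L\varepsilon\sqrt{\log M})$.

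For exact draws the quadratic order is sharp. For an independence kernel on a $d$-dimensional Gaussian model, with linear weights and $M\ge(d/\varepsilon)^{10}$, the best noise schedule needs $\Theta(d^2/(\varepsilon\log M))$ moves. Shrinking the tunings to their weighted mean reduces this to $O(d\log(4/\varepsilon))$.

## 1 Introduction

Sequential Monte Carlo (SMC) samplers carry a set of particles through a sequence of targets, using MCMC moves to restore diversity after resampling (Chopin, 2002). Their efficiency depends on how the moves are tuned. Fearnhead and Taylor (2013) proposed giving each particle its own tuning. After a move, each tuning is weighted by an increasing function of the square jumping distance it produced. The tunings are then resampled and perturbed. Buchholz et al. (2021) adapted the method to tune two parameters of Hamiltonian Monte Carlo.

Fearnhead and Taylor prove that, with infinitely many particles and under regularity conditions, linear weights drive a scalar tuning to its optimum. They leave two questions about speed. They expect a vector of tunings to be learned more slowly, but give no rate. They also ask whether super-linear weights could learn faster, and conjecture that such weights would lose the guarantee of improvement. Speed matters because the sampler learns only when it moves, and moves become rare as data accumulate.

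The limit theorems for adaptive SMC of Beskos et al. (2016) hold the dimension and the number of steps fixed. The closest work on speed lies in evolutionary computation and population genetics. For evolution strategies with $M$ offspring in dimension $k$, the standard lower bound is of order $k/\log M$ generations (Jägersküpper, 2006; see also Teytaud and Gelly, 2006). Noisy derivative-free optimisation can require order $k^2$ evaluations in total (Shamir, 2013), but one move supplies that many once $M\ge k^2$. For proportional selection on $k$-bit strings, Dang et al. (2019) prove an exponential lower bound at the standard mutation rate. They also prove an upper bound of order $k^2\log k$ generations for OneMax at a much smaller rate. Orr (2000) describes a cost of dimension in Fisher's geometric model when mutations fix one at a time. None of these gives a lower bound that is super-linear in $k$, holds for $M\ge k$, and covers every noise schedule.

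The aim of this paper is to prove such a bound and to show that it can be attained. In the setting of the original theory, with isotropic Gaussian noise and smoothly varying scores, the number of moves is at least quadratic in $k$ up to logarithmic factors. The number of particles enters only through $\log M$. In a Gaussian example the infinite-particle recursion needs $O(d)$ moves to halve the distance to the optimum, whereas the best possible order with linear weights and a large polynomial $M$ is $d^2/\log M$. No increasing weight function gains more than a further factor of $\log M$. If moves in this example are triggered by the exact effective sample size, then reaching half the optimal jumping distance requires a super-polynomial number of particles or of observations. For the full interacting sampler a weaker bound, with exponent $3/2$, is proved.

The proof follows the descendants of a single tuning, as do the family-tree arguments of Witt (2006) and Lehre (2010). The new step is to normalise by the size of the family, so that only competition between close relatives needs to be controlled.

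Section 2 describes the sampler and the condition on the scores. Section 3 gives the general lower bounds. Section 4 treats the Gaussian example, and Section 5 is a discussion. The longer proofs are in the appendices.

## 2 Model

Throughout, $c$ and $C$ denote positive absolute constants whose values may change, and $\ell=\log M$. It is always assumed that
$$2\le k\le M\le e^{c_0k}, \tag{1}$$
where $c_0$ is a sufficiently small absolute constant. In particular, $k$ and $M$ are large.

### 2.1 The Adaptive SMC Sampler

The index $t$ counts moves. Before move $t$ the tunings are $h_{t-1}^{(1)},\dots,h_{t-1}^{(M)}\in\mathbb R^k$. They are updated as follows.

**Algorithm 1 (update of the tunings at move $t$).**

1. Choose a non-decreasing weight function $f_t$ that is positive on the range of the scores.
2. Allocate the tunings to the $M$ resampled particles by a uniform random permutation. Make one MCMC proposal from each particle, and record a real score $\Lambda_t^{(j)}$ for tuning $j$.
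3. Draw $M$ parents independently from the tunings, with probabilities proportional to $f_t(\Lambda_t^{(j)})$.
4. Choose $\sigma_t\ge0$. Add independent $\mathcal N(0,\sigma_t^2I_k)$ noise to each draw to obtain $h_t^{(1)},\dots,h_t^{(M)}$.

Fearnhead and Taylor use the acceptance probability times the square jumping distance as the score, with $f_t(\Lambda)=a+\Lambda$ and constant $\sigma_t$. Here $f_t$ and $\sigma_t$ may depend on everything that happened before they are chosen, and even on the location of the optimum.

Two versions of the sampler are considered.

* **The interacting sampler.** Condition on the past, including the resampled particles and any moment estimates. Let $P^{(m)}_{t,h}$ be the law of the score when tuning $h$ is applied to particle $m$. Given also the permutation, the scores are independent. Nothing is assumed about how these laws depend on the past.
* **The ideal sampler.** Each proposal starts from a fresh draw from the target, and any moments used by the kernel are exact. With the data held fixed, $P^{(m)}_{t,h}=P_{t,h}$ is then non-random. This is the setting of Section 4 of Fearnhead and Taylor, except that the number of tunings is finite.

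### 2.2 Sensitivity of the Scores

Fix a point $h_*\in\mathbb R^k$, usually the optimum, and a number $\varepsilon>0$. Let
$$\mathcal S=\{h:\varepsilon/2\le|h-h_*|\le5\varepsilon/2\}.$$
For a family $P_h$ of score laws, define the regularised log-odds
$$\phi_s(h)=\log\frac{M^{-1}+P_h(\Lambda>s)}{M^{-1}+P_h(\Lambda\le s)},\qquad s\in\mathbb R.$$

**Condition L.** The number $L$ is at least $1/(M\varepsilon)$. For each family $h\mapsto P^{(m)}_{t,h}$ and each $s$, one has $|\phi_s(h)-\phi_s(h')|\le L|h-h'|$ whenever the segment from $h$ to $h'$ lies in $\mathcal S$.

The condition says that one score carries limited information about a small change in the tuning. It can often be checked from the proposal alone.

**Lemma 2.1.** *Suppose that the score is a function, not involving $h$, of a variable $Z$ whose density $p_h$ can be differentiated in $h$ under the integral sign. For a unit vector $e$, put $S=e\cdot\nabla_h\log p_h(Z)$. If $\mathbb E_h(|S|-K)_+\le K/M$ for all $e$ and all $h\in\mathcal S$, then $|\nabla\phi_s|\le2K$ on $\mathcal S$.*

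**Proof:** For any event $E$ determined by $Z$,
$$|e\cdot\nabla P_h(E)|\le\mathbb E_h[|S|\mathbf 1_E]\le K\{P_h(E)+M^{-1}\}.$$
Apply this to the numerator and the denominator in $\phi_s$. $\square$

## 3 Theoretical Results

Section 3.1 shows that resampling is nearly neutral within a group of tunings whose score laws are similar. Section 3.2 applies this to the descendants of one tuning over many moves.

### 3.1 One Step of Selection within a Group

Consider one move, conditionally on its past. A *group* is a non-empty set $F$ of indices determined by that past. Let $N_i$ be the number of offspring of tuning $i$, and let $N_F=\sum_{i\in F}N_i$. The *share* of $i\in F$ is
$$A_i=\mathbb E\Big[\frac{N_i}{N_F}\mathbf 1\{N_F>0\}\Big].$$

Given the weights $w_j=f_t(\Lambda_t^{(j)})$, write $W=\sum_{j\in F}w_j$ and $W'=\sum_{j\notin F}w_j$. The conditional share is
$$U=w_i\,\frac{q(W)}W,\qquad q(W)=1-\Big(\frac{W'}{W+W'}\Big)^M.$$
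The function $q$ is non-decreasing, while
$$\frac{q(W)}W=\frac1{W+W'}\sum_{n=0}^{M-1}\Big(\frac{W'}{W+W'}\Big)^n$$
is decreasing. The derivative of $\log\{q(W)/W\}$ with respect to $\log W$ therefore lies in $[-1,0]$. Hence, for $j\in F\setminus\{i\}$,
$$0\le\frac{\partial\log U}{\partial\log w_i}\le1,\qquad -1\le\frac{\partial\log U}{\partial\log w_j}\le0. \tag{2}$$

**Lemma 3.1.** *Suppose that $|\phi_s(h^{(i)})-\phi_s(h^{(j)})|\le b$ for all $i,j\in F$, all $s$, and every family of score laws used at this move. Then $A_i\le e^{4b}/|F|$ for all $i\in F$.*

**Proof:** Put $\delta=1/M$. The numerator and denominator in $\phi_s$ move in opposite directions, so each changes by a factor of at most $e^b$ between members of $F$. Integrating over level sets gives
$$\delta+\mathbb E_{h^{(i)}}u(\Lambda)\le e^b\{\delta+\mathbb E_{h^{(j)}}u(\Lambda)\} \tag{3}$$
for all $i,j\in F$ and every monotone $u$ with values in $[0,1]$.

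The allocation is uniform, so $A_j$ is the value that $A_i$ would take if $h^{(i)}$ and $h^{(j)}$ were exchanged. By (2), $U$ is monotone in each of the two corresponding scores. Condition on the allocation and apply (3) to each score in turn. This gives $\delta+A_i\le e^{2b}(\delta+A_j)$.

The shares sum to at most one, so some $j$ has $A_j\le1/|F|$. Since $\delta\le1/|F|$, it follows that
$$A_i\le\frac{2e^{2b}-1}{|F|}\le\frac{e^{4b}}{|F|}.\qquad\square$$

### 3.2 Progress Over a Number of Iterations

Define
$$v=10^4\varepsilon^2\ell/k^2 .$$
Once a line of descent has accumulated noise variance $v$, the outward drift of $k$-dimensional noise exceeds any inward fluctuation that a population of size $M$ is likely to produce. Selection must therefore act among relatives that are separated by less noise than this. The next proposition turns a bound on such selection into a bound on speed. Here $B$ is a standard Brownian motion in $\mathbb R^k$.

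**Proposition 3.1.** *Let $\beta>0$ and $T\le\min\{M^3,k/(50\beta)\}$. Suppose that for each $x$ with $\varepsilon\le|x-h_*|\le2\varepsilon$ there are non-random sets $\mathcal G_x(u)$, $0\le u\le v$, depending measurably on $(x,u)$, with the following properties.*

*(i) With probability at least $1-M^{-9}$, $x+B_u\in\mathcal G_x(u)$ for all $u\le v$.*

*(ii) At each move $t\le T$, every group $F$ whose tunings lie in a common set $\mathcal G_x(u)$ has all its shares at most $e^\beta/|F|$.*

*If all initial tunings satisfy $|h-h_*|\ge2\varepsilon$, then with probability at least $1-1/M$ all tunings produced in the first $T$ moves satisfy $|h-h_*|\ge\varepsilon$.*

**Proof:** See Appendix A. $\square$

Relatives separated by variance $v$ lie at a distance of order $\sqrt{kv}$ from each other. A Lipschitz function that is fixed in advance varies among them much less, by order $L\sqrt{v\ell}$. These two scales give the two parts of the main theorem.

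**Theorem 3.1.** *Assume (1) and Condition L, and let all initial tunings satisfy $|h-h_*|\ge2\varepsilon$. For any choices of $f_t$ and $\sigma_t$ in Algorithm 1, with probability at least $1-1/M$ no tuning satisfies $|h-h_*|<\varepsilon$ during the first $T$ moves, provided that:*

*(a) for the ideal sampler, $\displaystyle T\le\frac{c\,k^2}{L\varepsilon\log M}$;*

*(b) for the interacting sampler, $\displaystyle T\le\frac{c\,k^{3/2}}{L\varepsilon\sqrt{\log M}}$.*

**Proof:** See Appendix B. $\square$

For the random walk kernel with one scale per coordinate, no assumption on the targets is needed.

**Corollary 3.1.** *Let $k=d$ and consider the proposal*
$$\tilde\theta=\theta+\hat\Sigma^{1/2}\operatorname{diag}(e^{h_1},\dots,e^{h_d})z,\qquad z\sim\mathcal N(0,I_d).$$
*Let the score be any function of $\theta$, $\tilde\theta$ and the acceptance probability, and let $\varepsilon\ge1/M$. For every sequence of targets, Condition L holds with $L=8\log M$. The bounds of Theorem 3.1 are then $cd^2/(\varepsilon\log^2M)$ and $cd^{3/2}/(\varepsilon\log^{3/2}M)$.*

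**Proof:** The proposal is symmetric, so the acceptance probability does not involve $h$. Apply Lemma 2.1 with $Z=\operatorname{diag}(e^{h_i})z$, adjoining $\theta$ to $Z$ for the ideal sampler. Then $S=\sum_ie_i(z_i^2-1)$, and $\mathbb Ee^{\lambda S}\le e^{2\lambda^2}$ for $|\lambda|\le1/4$. Hence $\mathbb P(|S|>y)\le3e^{-y/4}$, which gives $\mathbb E(|S|-4\ell)_+\le12/M\le4\ell/M$. $\square$

## 4 Results

This section uses a Gaussian example in which distance from the optimum translates directly into lost efficiency. Section 4.1 finds the exact order of the number of moves. Section 4.2 converts it into a number of observations, and Section 4.3 considers a modification of the algorithm. All results here concern the ideal sampler.

### 4.1 Convergence of $h$

Take the test model of Fearnhead and Taylor in dimension $d$. The observations are $\mathcal N(\theta,I_d)$ and the prior is $\mathcal N(0,5I_d)$. After standardising by the posterior moments, every target is $\mathcal N(0,I_d)$.

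In their mixture experiments the best kernels were close to a Gaussian independence proposal. Consider such a proposal, with its centre as the tuning:
$$\tilde\theta\sim\mathcal N(h,I_d),\qquad \Lambda=\min\{1,e^{-h\cdot(\tilde\theta-\theta)}\}\,|\tilde\theta-\theta|^2 .$$
Thus $k=d$. With $r=|h|$, the score has the law of
$$\Lambda(r)=e^{-rD_+}(D^2+Q),\qquad D=r+G, \tag{4}$$
where $G\sim\mathcal N(0,2)$ and $Q\sim2\chi^2_{d-1}$ are independent.

Let $\rho$ be the density of $G$. Since $\rho(x-r)e^{-rx_+}=\rho(|x|+r)$, the expected square jumping distance is
$$g(r)=2\int_0^\infty(x^2+2d-2)\,\rho(x+r)\,dx .$$
In particular $g(0)=2d$, and differentiation gives
$$0<-g'(r)\le Cd\quad(r\ge0),\qquad \min\{g(r),-g'(r)\}\ge cd\quad(0\le r\le4). \tag{5}$$
So $h_*=0$, and a tuning at distance $\varepsilon\le1$ loses a fraction of order $\varepsilon$ of the optimal jumping distance. Moreover $\rho(x+1)/\rho(x)$ decreases in $x$ while $x^2+2d-2$ increases on $[0,\infty)$. Chebyshev's association inequality therefore gives
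$$g(1)/g(0)\le2\,\mathbb P(G>1)<1/2. \tag{6}$$

**Theorem 4.1.** *Consider the ideal sampler for this kernel. Assume (1) and let $0<\varepsilon\le1$.*

*(a) Suppose that all initial tunings have $|h|\ge2$, that $f_t(\Lambda)=a_t+\Lambda$ with $a_t\ge0$, and that $M\ge1/\varepsilon$. For any choice of the $\sigma_t$, with probability at least $1-1/M$ no tuning has $|h|<\varepsilon$ during the first $cd^2/(\varepsilon\log M)$ moves.*

*(b) Suppose that all initial tunings have $|h|\ge2$. For any choices of the $f_t$ and $\sigma_t$, with probability at least $1-1/M$ no tuning has $|h|<1$ during the first $cd^2/\log^2M$ moves.*

*(c) Suppose that all initial tunings have $|h|\le2$, that $f_t(\Lambda)=a+\Lambda$ with $0\le a\le d$, and that $M\ge(d/\varepsilon)^{10}$. There are a non-random schedule $(\sigma_t)$ and a time $T\le Cd^2/(\varepsilon\log M)$ such that, with probability at least $1-M^{-1/4}$, at least half the tunings have $|h|<\varepsilon$ after move $T$.*

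**Proof:** See Appendix C. $\square$

When the initial tunings have $|h|=2$, parts (a) and (c) agree up to a constant in all of $d$, $\varepsilon$ and $M$. Part (b) shows that, for $\varepsilon=1$, super-linear weights can save at most a factor of order $\log M$.

The infinite-particle theory behaves differently. Start from the uniform density on the ball of radius 4, with $0\le a\le d$. After $t$ moves that theory gives a density proportional to $(a+g(|h|))^t$ on the ball. Its mass outside the unit ball is at most
$$8^d\Big(\frac{a+g(1)}{a+g(1/2)}\Big)^t,$$
which is small after $O(d)$ moves. By contrast, $M$ draws from the same initial density all have $|h|\ge2$, except with probability $M2^{-d}$. Part (a) then applies.

### 4.2 The Number of Observations

Let $\pi_n$ be the posterior after $n$ observations. Suppose that the previous move took place at observation $s$, with $s=0$ initially. The next move is made at the first $n>s$ for which $\int\pi_n^2/\pi_s>2$. This is the usual rule that the effective sample size falls below $M/2$, evaluated exactly.

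**Corollary 4.1.** *Consider the ideal sampler of Theorem 4.1 with this rule, and with $\theta$ and the data drawn from the model. Assume (1), let all initial tunings have $|h|\ge2$, and let $n\ge2$. Suppose that either*

* *the weights are linear and $\log M\,\log n\le cd$, or*
* *the weight functions are arbitrary and $\log^2M\,\log n\le cd$.*

*Then, with probability at least $0.9$, every tuning produced during the first $n$ observations has less than half the optimal expected square jumping distance.*

**Proof:** Write $\pi_n=\mathcal N(m_n,I_d/\lambda_n)$, where $\lambda_n=n+1/5$, and put $x=1/(8d)$. If $\lambda_s\le\lambda_n\le(1+x)\lambda_s$, then
$$\int\frac{\pi_n^2}{\pi_s}=\Big\{\frac{\lambda_n^2}{\lambda_s(2\lambda_n-\lambda_s)}\Big\}^{d/2}\exp\Big\{\frac{\lambda_s\lambda_n|m_n-m_s|^2}{2\lambda_n-\lambda_s}\Big\}\le\exp\Big\{\frac{dx^2}2+\lambda_s|m_n-m_s|^2\Big\}.$$
The right side is less than 2 when $\lambda_s|m_n-m_s|^2\le1/2$.

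Given the first $s$ observations, $m_n-m_s$ is a martingale with second moment $d(\lambda_s^{-1}-\lambda_n^{-1})$. By Doob's inequality, a move occurs in this range of $n$ with conditional probability at most $2dx=1/4$. Each gap between moves therefore multiplies $\lambda$ by more than $1+x$ with conditional probability at least $3/4$.

Let $N$ be the number of moves by observation $n$. At most $1+\log(1+5n)/\log(1+x)$ of the first $N+1$ gaps can be of this kind. Whether a gap is among the first $N+1$ is known when it begins. Thus
$$\tfrac34\,\mathbb E(N+1)\le1+\frac{\log(1+5n)}{\log(1+x)}\le Cd\log n .$$
By Markov's inequality, $N\le Cd\log n$ with probability at least $0.95$. Now condition on the data, and apply Theorem 4.1(a) with $\varepsilon=1$ or Theorem 4.1(b), together with (6). $\square$

To escape this conclusion one needs $Mn\ge\exp(c\sqrt d)$ with linear weights, and $Mn\ge\exp(cd^{1/3})$ with any increasing weights.

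### 4.3 Shrinkage of the Tunings

The scores contain enough information to learn much faster. Liu and West (2001) shrink parameter values towards their mean before adding noise. Fearnhead and Taylor use this device for the particles but not for the tunings. Its extreme form replaces steps 3 and 4 of Algorithm 1 by
$$h_t^{(j)}=\bar h_t+\sigma_t\xi_t^{(j)},\qquad \bar h_t=\frac{\sum_jf_t(\Lambda_t^{(j)})\,h_{t-1}^{(j)}}{\sum_jf_t(\Lambda_t^{(j)})}, \tag{7}$$
where the $\xi_t^{(j)}$ are independent standard Gaussian vectors. This is a stochastic gradient step of a kind familiar from evolution strategies (Wierstra et al., 2014).

**Proposition 4.1.** *Under the assumptions of Theorem 4.1(c), use (7) with $\sigma_t^2=1/d$. There is a non-random $T\le Cd\log(4/\varepsilon)$ such that $|\bar h_T|<\varepsilon$ with probability at least $1-M^{-1/4}$.*

**Proof:** See Appendix D. $\square$

If the noise is omitted at the last move, every tuning then equals $\bar h_T$.

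## 5 Discussion

This paper quantifies the slowdown that Fearnhead and Taylor anticipated for vector tunings. In the ideal sampler, with isotropic Gaussian noise and under Condition L, it is at least quadratic in the number of tuning parameters, up to logarithmic factors. The Gaussian example shows that this order is attained, and that it survives changes to the weight function and the noise variance. Averaging over different lines of descent removes it in that example.

The argument also applies when the weights are non-random functions $w_t(h)$ with $L$-Lipschitz logarithm. The shares are then proportional to the weights, and the remark ending Appendix B applies with $\psi_t=\log w_t$. The bound of Theorem 3.1(a) therefore holds for a Wright–Fisher population with Gaussian mutation, as in Fisher's geometric model.

Several limits should be noted. For the interacting sampler only the exponent $3/2$ has been proved, because its score laws can depend on earlier noise through the particles. Whether the exponent 2 holds there for standard kernels is open. Gaussian noise with a fixed non-singular covariance shape is covered by a linear change of variables, but an adaptively learned shape and non-Gaussian noise are not. Finally, the constants have not been optimised, and the results say nothing against the use of ASMC with one or two tuning parameters.

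## Appendix A: Proof of Proposition 3.1

Three standard facts are used here and in Appendix B.

* **(F1)** Brownian motion in $\mathbb R^k$, $k\ge3$, started at distance $r$ from a point, ever comes within distance $r'<r$ of it with probability $(r'/r)^{k-2}$ (Mörters and Peres, 2010, Chapter 3).
* **(F2)** If $\psi$ is $L$-Lipschitz and $X\sim\mathcal N(x,uI_k)$, then $\mathbb P\{\psi(X)-\mathbb E\psi(X)>y\}\le\exp\{-y^2/(2L^2u)\}$ for $y>0$ (Boucheron et al., 2013, Theorem 5.6).
* **(F3)** $\mathbb P(\chi_k^2\le k/2)\le e^{-k/16}$, and $\mathbb P(\sup_{u\le u_0}|B_u|>2\sqrt{ku_0})\le2e^{-k/2}$. The first is a Chernoff bound. The second follows from (F2) and Lévy's inequality.

**Part 1: good paths.** Put $\eta=10\ell/(k-2)\le20\ell/k$. Fix $x$ with $r=|x-h_*|\in[\varepsilon,2\varepsilon]$. Call a continuous path $\gamma$ from $x$, of finite or infinite duration, *good* if at every $u$ in its domain

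* $|\gamma(u)-h_*|\ge re^{-\eta}$;
* $|\gamma(u)-h_*|\ge r$ when $u\ge v$;
* $\gamma(u)\in\mathcal G_x(u)$ when $u\le v$.

Otherwise call it *bad*. Every extension of a bad path is bad.

The path $x+B$ violates the first requirement with probability at most $M^{-10}$, by (F1). It violates the third with probability at most $M^{-9}$, by (i).

For the second, a Gaussian tail bound and (F3) show that, outside an event of probability $M^{-10}+e^{-k/16}$,
$$|x+B_v-h_*|^2-r^2\ge\frac{kv}2-2r\sqrt{20v\ell}\ge(5000-1800)\frac{\varepsilon^2\ell}k\ge r^2(e^{2\eta}-1).$$
The last step uses $r^2(e^{2\eta}-1)\le16\varepsilon^2\eta\le320\varepsilon^2\ell/k$. The distance at time $v$ is then at least $re^\eta$. By (F1), it later falls below $r$ with probability at most $M^{-10}$. Altogether,
$$\mathbb P(x+B\text{ is bad})\le M^{-8}. \tag{8}$$

**Part 2: one family.** Realise each noise vector at move $t$ as the increment of an independent Brownian segment of duration $\sigma_t^2$. Include these segments in the past at later moves.

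Fix $t_0<T$ and an index $j$, and condition on the history through move $t_0$. Suppose that $x=h_{t_0}^{(j)}$ has $\varepsilon\le|x-h_*|\le2\varepsilon$. Let $F_t$ be the set of its descendants after move $t$, and put $V_t=\sum_{s=t_0+1}^t\sigma_s^2$. Joining the segments along the ancestry of $i\in F_t$ gives a path $\gamma_i$ from $x$. Its duration is $V_t$ and its endpoint is $h_t^{(i)}$.

Put $\tau=\lfloor\ell/\beta\rfloor+1$. The *window* of this family ends at
$$t_1=\min\big\{t_0+\tau,\ T,\ \inf\{t:V_t\ge v\}\big\}.$$
Let $p(\gamma)$ be the probability that $\gamma$, continued for ever by an independent Brownian motion, is bad. Define
$$Y_t=\frac1{|F_t|}\sum_{i\in F_t}p(\gamma_i),$$
with $Y_t=0$ if $F_t$ is empty. By (8), $Y_{t_0}\le M^{-8}$.

Extending $\gamma$ by a Brownian segment of any given duration preserves the expectation of $p(\gamma)$. Since $\sigma_{t+1}$ is chosen before the new segments are drawn,
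$$\mathbb E[Y_{t+1}\mid\text{past at move }t+1]=\sum_{i\in F_t}A_i\,p(\gamma_i), \tag{9}$$
where the $A_i$ are the shares in the group $F_t$.

Let $\zeta$ be the first time at which some member has a bad path, or $t_1$ if that is earlier. If $t<\zeta$, then $V_t<v$ and all members lie in $\mathcal G_x(V_t)$. By (ii), the right side of (9) is then at most $e^\beta Y_t$. At $t=t_0$ the family has one member, so it is at most $Y_{t_0}$. Therefore
$$\mathbb EY_\zeta\le e^{\beta(\tau-1)}M^{-8}\le M^{-7}.$$

If some member has a bad path at time $\zeta$, then $Y_\zeta\ge1/M$. A bad path thus appears within the window with probability at most $M^{-6}$.

**Part 3: a line of descent.** There are at most $M^4$ pairs $(t_0,j)$. Also, by (F1), any single addition of noise multiplies the distance to $h_*$ by less than $e^{-\eta}$ with probability at most $M^{-10}$. So, outside an event of probability $M^{-2}+M^{-6}\le1/M$, no window contains a bad path and no such addition occurs. Work outside this event.

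Suppose that some line of descent first comes to distance less than $\varepsilon$ at time $t^*\le T$. Let $t'$ be the last earlier time at which its distance is at least $2\varepsilon$. At time $t'+1$ its distance is at least $2\varepsilon e^{-\eta}>\varepsilon$. At all times strictly between $t'$ and $t^*$, the distance lies in $[\varepsilon,2\varepsilon]$.

Starting from $t'+1$, cut the line into consecutive windows, each founded by the ancestor at the end of the previous one. Stop at $t^*$. A window that accumulates variance at least $v$ does not reduce the distance. Any other window multiplies it by at least $e^{-\eta}$, and has length $\tau$ unless it is the last. Hence
$$\varepsilon>2\varepsilon\exp\{-\eta(T/\tau+2)\}.$$
On the other hand, $\tau\ge\ell/\beta$, and (1) gives $\ell\le k/200$. So
$$\eta(T/\tau+2)\le\frac{20\beta T}k+\frac{40\ell}k\le0.6<\log2 .$$
This is a contradiction. $\square$

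## Appendix B: Proof of Theorem 3.1

In both parts $T\le M^3$, because $k\le M$ and $L\varepsilon\ge1/M$. Fix $x$ with $\varepsilon\le|x-h_*|\le2\varepsilon$. Let $\mathcal B_x$ be the closed ball about $x$ of radius
$$2\sqrt{kv}=200\varepsilon\sqrt{\ell/k}\le\varepsilon/2.$$
Then $\mathcal B_x\subset\mathcal S$, so every $\phi_s$ is $L$-Lipschitz on $\mathcal B_x$.

**Part (b).** Take $\mathcal G_x(u)=\mathcal B_x$. Property (i) follows from (F3). Lemma 3.1 gives property (ii) with $\beta=1600L\varepsilon\sqrt{\ell/k}$. The result follows from Proposition 3.1.

**Part (a).** Let $\psi_{t,s}$ be the function $\phi_s$ for move $t$, composed with the projection onto $\mathcal B_x$. These functions are non-random and $L$-Lipschitz on $\mathbb R^k$. They are pointwise non-increasing in $s$, and bounded in absolute value by $\log(1+M)$. Put
$$\omega=L\sqrt{v\ell}=100L\varepsilon\ell/k\ge100\ell/M^2 .$$

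Fix $t$ and $u\le v$, and let $X=x+B_u$. Cover $[-\log(1+M),\log(1+M)]$ by at most $M^2$ closed intervals of length $\omega$. For each interval, consider the functions $\psi_{t,s}$ whose mean at $X$ lies in it, if there are any. Their pointwise supremum and infimum are $L$-Lipschitz. Both are monotone limits along sequences of values of $s$, so their means lie in the same interval.

By (F2), the supremum exceeds its mean by more than $6\omega$ with probability at most $M^{-18}$. The same bound holds for the infimum falling below its mean by more than $6\omega$. Consequently
$$\mathbb P\Big\{\sup_s|\psi_{t,s}(X)-\mathbb E\psi_{t,s}(X)|>7\omega\Big\}\le2M^{-16}. \tag{10}$$

For $u\le v$, let $[u]$ be the largest point of the grid $\{iv/k:0\le i<k\}$ that does not exceed $u$. Define
$$\mathcal G_x(u)=\big\{h\in\mathcal B_x:\ |\psi_{t,s}(h)-\mathbb E\psi_{t,s}(x+B_{[u]})|\le9\omega\ \text{ for all }s\text{ and all }t\le T\big\}.$$

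By (F3), except with probability $2(k+1)e^{-k/2}$, the path $x+B$ stays in $\mathcal B_x$ up to time $v$ and satisfies $|B_u-B_{[u]}|\le2\sqrt v$ throughout. Such a displacement changes each $\psi_{t,s}$ by at most $2\omega$. Apply (10) at the $k$ grid points and the $T$ moves. Property (i) then fails with probability at most
$$2(k+1)e^{-k/2}+2M^{-12}\le M^{-9}.$$

Each $\phi_s$ varies by at most $18\omega$ on $\mathcal G_x(u)$. Lemma 3.1 therefore gives property (ii) with $\beta=72\omega=7200L\varepsilon\ell/k$. The result follows from Proposition 3.1. $\square$

**Remark.** The same proof gives the conclusion of part (a) if Condition L is replaced by the following assumption. For each $t$ there is one non-random $L$-Lipschitz function $\psi_t$, with $L\ge1/(M\varepsilon)$, such that every group with tunings in $\mathcal S$ satisfies
$$A_i\le\frac1{|F|}\exp\Big\{4\max_{j,j'\in F}|\psi_t(h^{(j)})-\psi_t(h^{(j')})|\Big\}. \tag{11}$$
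In this case (10) follows directly from (F2), and (11) takes the place of Lemma 3.1.

## Appendix C: Proof of Theorem 4.1

**Part (a).** It is enough to verify (11). Fix $a\ge0$, and put $w(r)=a+\Lambda(r)$, using the same $G$ and $Q$ in (4) for all $r\in[0,3]$. Then, almost everywhere,
$$|\partial_r\log w(r)|\le|\partial_r\log\Lambda(r)|\le H:=6+|G|+Q^{-1/2}.$$
Also $J^{-1}\le w(r)/(a+d)\le J$, where
$$J=e^{3(3+|G|)}\max\Big\{\frac dQ,\ \frac{(3+|G|)^2+Q}d\Big\}.$$
For $d\ge10$, both $\mathbb EJ$ and $\mathbb E[HJ]$ are bounded by absolute constants.

Let $\Psi$ be a positive function with $|d\log\Psi/d\log w|\le1$. Then
$$|\partial_r\mathbb E\Psi(w(r))|\le\Psi(a+d)\,\mathbb E[HJ],\qquad \mathbb E\Psi(w(r))\ge\frac{\Psi(a+d)}{\mathbb EJ}.$$
So $\log\mathbb E\Psi(w(r))$ is $L_0$-Lipschitz on $[0,3]$, for an absolute constant $L_0\ge1$.

By (2), this applies to the conditional share $U$ as a function of either $w_i$ or $w_j$. Exchange the two tunings by changing one at a time, as in Lemma 3.1. This gives
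$$A_i\le\exp\big\{2L_0\big||h^{(i)}|-|h^{(j)}|\big|\big\}A_j .$$
Choosing $j$ with $A_j\le1/|F|$ proves (11) with $\psi_t(h)=L_0|h|$.

**Part (b).** Take $\varepsilon=1$, so that $r\in[1/2,5/2]$ on $\mathcal S$. By (4), the score has the law of a fixed function of $Z=(rD,D^2+Q)$. The density of $Z$ is
$$p_r(z_1,z_2)=r^{-1}\rho(z_1/r-r)\,p_Q(z_2-z_1^2/r^2),\qquad p_Q(y)\propto y_+^{(d-3)/2}e^{-y/4}.$$
Its logarithmic derivative in $r$, evaluated at $Z$, is
$$S=-\frac1r+\frac G2\Big(\frac Dr+1\Big)+\frac{2D^2}r\Big(\frac{d-3}{2Q}-\frac14\Big).$$
Thus $|S|\le C(1+G^2)(1+d/Q)$ and $\mathbb ES^2\le C$.

On the event $\{G^2\le8\ell,\ Q\ge d-1\}$ one has $|S|\le C\ell$. By (F3) and (1), the complement has probability at most $3M^{-2}$. The Cauchy–Schwarz inequality gives $\mathbb E(|S|-C\ell)_+\le C/M$. By Lemma 2.1, Condition L holds with $L=C\ell$, and Theorem 3.1(a) applies.

**Part (c).** Divide all weights by $d$. A tuning at distance $r$ then has mean weight $\mu(r)=(a+g(r))/d$. This is decreasing, at most 3, and at least $c$ for $r\le4$. The weights have second moments bounded uniformly in $r$, because
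$$\mathbb E\Lambda(r)^2\le2\int_0^\infty\mathbb E(x^2+Q)^2\rho(x+r)\,dx\le Cd^2 .$$

The schedule consists of rounds. A round at radius $R\in[\varepsilon,2]$ begins just after a resampling step, with at least half the tunings satisfying $|h|\le R$. Put
$$\sigma=\frac{R\sqrt\ell}{12d},\qquad\Delta=\frac{R\ell}{192d},\qquad\tau=\lceil C_1d/R\rceil,$$
where $C_1$ is a large absolute constant. The round adds noise of size $\sigma$ once, and then makes $\tau$ resampling steps with no noise between them. It will be shown that the round ends with at least half the tunings satisfying $|h|\le R-\Delta$.

*The noise step.* Suppose that $|h|=R$, and let $\xi_1$ be the component along $h$ of a standard Gaussian vector $\xi$. Then
$$|h+\sigma\xi|\le R+\sigma\xi_1+\frac{\sigma^2|\xi|^2}{2R}.$$
Consider the event that $-\xi_1\in[\sqrt\ell/4,\sqrt\ell/4+1]$ and the other components have squared norm at most $2d$. On this event $|\xi|^2\le3d$, so $|h+\sigma\xi|\le R-2\Delta$. Its probability is at least
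$$c\exp\{-(\sqrt\ell/4+1)^2/2\}\ge8M^{-1/20}.$$
The law of $|h+\sigma\xi|$ is stochastically increasing in $|h|$, so the same lower bound holds whenever $|h|\le R$.

Let $p$ be the fraction of tunings with $|h|\le R-2\Delta$. By Chebyshev's inequality, $p\ge2M^{-1/20}$ after the noise step, except with probability $CM^{-1/2}$.

*The resampling steps.* Let $q$ be the fraction of tunings with $|h|>R-\Delta$. By (5), $\mu(R-\Delta)\le(1-c_1\Delta)\mu(R-2\Delta)$ for an absolute constant $c_1>0$. Suppose that each weight were replaced by its mean. The first class would then carry a fraction at least $p/(1-c_1\Delta q)$ of the total weight, and the second a fraction at most $q$.

Now sum the actual weights over each class and over the whole population, and divide by $M$. Except with probability $CM^{-1/2}$, these three quantities are within $M^{-1/4}$ of their means, and the two resampled fractions are within $M^{-1/4}$ of their conditional means. While $p\ge M^{-1/20}$, the population mean of $\mu$ is at least $cM^{-1/20}$. The new fractions therefore satisfy
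$$p'\ge p\,(1+c_1\Delta q)(1-CM^{-3/20}),\qquad q'\le q+CM^{-1/5}.$$

Since $\tau\le CM^{1/10}$, the product of the factors $1-CM^{-3/20}$ over the round is at least $1/2$. So $p\ge M^{-1/20}$ throughout. If $q\ge1/4$ held at every step, the final value of $p$ would be at least $M^{-1/20}(1+c_1\Delta/4)^\tau$. This exceeds 1 when $C_1$ is large. Hence $q<1/4$ at some step, and the final value of $q$ is at most $1/4+C\tau M^{-1/5}\le1/2$.

*Total length.* Begin with $R=2$ after the first resampling step. Multiply $R$ by $1-\ell/(192d)$ after each round, and stop once $R<\varepsilon$. Summing a geometric series gives
$$T\le\frac{Cd^2}{\varepsilon\ell}\le CM^{1/5}.$$
The total probability of failure is at most $CTM^{-1/2}\le M^{-1/4}$. $\square$

## Appendix D: Proof of Proposition 4.1

Use the normalised weights and the function $\mu$ of Appendix C. By convexity, $|\bar h_1|\le2$. Suppose that $\bar h_t=m$ with $|m|\le2$, and let $h\sim\mathcal N(m,I_d/d)$. Gaussian integration by parts gives
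$$\frac{\mathbb E[h\,\mu(|h|)]}{\mathbb E\mu(|h|)}=m-\frac{\mathbb E[h\,b(|h|)]}{d\,\mathbb E\mu(|h|)},\qquad b(r)=-\frac{\mu'(r)}r>0. \tag{12}$$

By symmetry, $\mathbb E[h\,b(|h|)]$ is a multiple of $m$. Let $h_\perp$ be the part of $h$ orthogonal to $m$, and let $\nu$ be the $\mathcal N(0,1/d)$ density. The component of this vector along $m$ is
$$\int_0^\infty\mathbb E\,b\big(\sqrt{x^2+|h_\perp|^2}\big)\,\kappa(x)\,dx,\qquad\kappa(x)=x\{\nu(x-|m|)-\nu(x+|m|)\}\ge0 .$$
Here $\int_0^\infty\kappa=|m|$. Since $d$ is large,
$$\int_3^\infty\kappa\le2|m|\int_3^\infty x\,|\nu'(x-2)|\,dx\le|m|/2.$$

By (5), the expectation in the integrand is at most $C\,\mathbb E|h_\perp|^{-1}\le C$. For $x\le3$ it is at least $c$, because $|h_\perp|^2\le2$ with probability at least $1/2$. Also $c\le\mathbb E\mu(|h|)\le3$. So (12) equals $(1-\lambda/d)m$ for some $\lambda\in[c,C]$.

The weights, and the weights multiplied by $|h|$, have bounded second moments. By Chebyshev's inequality, except with probability $CM^{-1/2}$,
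$$|\bar h_{t+1}|\le(1-c/d)\,|\bar h_t|+CM^{-1/4}.$$
Since $M\ge(d/\varepsilon)^{10}$, this recursion preserves $|\bar h_t|\le2$ and gives
$$|\bar h_t|\le2(1-c/d)^{t-1}+\varepsilon/4.$$
The right side is less than $\varepsilon$ at a non-random time $T\le Cd\log(4/\varepsilon)$. The total probability of failure is at most $CTM^{-1/2}\le M^{-1/4}$. $\square$
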